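# The price of good behavior in semidefinite reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conic linear system is *well-behaved* if every objective function with a finite optimal value has a dual solution of the same value. Systems over a cone $K$ are routinely rewritten as semidefinite systems with auxiliary variables. We call a representation of $K$ *safe* if it turns feasible well-behaved systems into well-behaved ones, where objectives may also involve the auxiliary variables. We ask how large a safe representation must be.

For $n\ge3$, the least possible order of its largest matrix block is $\binom nk$ for the sum of the $k$ largest eigenvalues of a symmetric $n\times n$ matrix ($1\le k<n$), and $2^{n-1}$ for the nuclear norm of a real $n\times n$ matrix. The usual representations have blocks of order $n$ and $2n$. For positive semidefinite matrices with a given sparsity graph, the answer is the size of the largest biconnected component. Quadratics nonnegative on the unit sphere of $\mathbb R^n$, $n\ge3$, have no safe representation at all, and neither do $p$-cones of dimension at least three with $1<p<\infty$, $p\ne2$.

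The main tool is a rigidity theorem: under a curvature condition, good behavior forces the essential part of a representation to be an affine function of the original variables.

*Key words:* duality; badly behaved systems; semidefinite representations; lower bounds

*MSC subject classification:* Primary: 90C22, 90C46; secondary: 52A20

## 1 Introduction. The question and the main results

Let $K$ be a closed convex cone in a Euclidean space, and consider a feasible system
$$P=\{x\mid Ax\le_K b\}.$$
Following Pataki [14], we call $P$ *well-behaved* if, whenever $\gamma=\sup\{\langle c,x\rangle\mid x\in P\}$ is finite, some $y\in K^*$ satisfies $A^*y=c$ and $\langle b,y\rangle=\gamma$. Otherwise $P$ is *badly behaved*. Pataki proved that every badly behaved semidefinite system has
$$x_1\begin{pmatrix}\alpha&1\\1&0\end{pmatrix}\preceq\begin{pmatrix}1&0\\0&0\end{pmatrix}\tag{1.1}$$
as a minor. He gave separate characterizations for second order cones and $p$-cones.

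In practice, a system over such a cone is often rewritten as a semidefinite system. Can the rewriting itself introduce (1.1), and what does it cost to prevent this?

**Definition 1.** A *representation* of a closed convex set $K$ is a description
$$K=\{s\mid L(s,u)\succeq0\text{ for some }u\in\mathbb R^q\},$$
where $L$ is an affine map into block diagonal symmetric matrices. Its *block size* is the order of the largest block. It is *strictly feasible* if some $L(s,u)$ is positive definite. The *fiber* over $s\in K$ is the system $L(s,u)\succeq0$ in the variables $u$.

We place no limit on the number of blocks or on $q$.

**Definition 2.** A representation of a cone $K$ is *safe* if the rewritten system
$$\hat P=\{(x,u)\mid L(b-Ax,u)\succeq0\}$$
is well-behaved for every feasible well-behaved system $P$ over $K$.

Safety can be tested on the fibers.

**Theorem 1.** *Let $z$ be a maximum slack of $P$, that is, a point of $\operatorname{ri}((b+\mathcal R(A))\cap K)$. If $\hat P$ is well-behaved, then so are $P$ and the fiber over $z$. The converse holds if the representation is strictly feasible.*

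*In particular, every fiber of a safe representation is well-behaved, and a strictly feasible representation with this property is safe.* □

Two standard representations fail the test. Both failures can be checked with Lemma 1 below.

**Example 1.** Let $f_k(X)$ be the sum of the $k$ largest eigenvalues of $X\in\mathcal S^n$, where $1\le k<n$. The usual representation of $t\ge f_k(X)$, see [3, 5], has block size $n$:
$$t\ge ku_0+\operatorname{tr}U,\qquad U\succeq0,\qquad U+u_0I-X\succeq0.$$
Over $X=I_k\oplus0$, $t=k$, the solutions are $U=(1-u_0)I_k\oplus0$ with $0\le u_0\le1$. Take $u_0=1/2$ and let the $(1,n)$ entry of $U$ vary. Then rows and columns $1$ and $n$ of $U$ display a rescaled copy of (1.1), and the fiber is badly behaved.

**Example 2.** Let $X\in\mathcal S^4$ have $x_{34}=0$. Clique decomposition [1] writes $X\succeq0$ as a sum of two positive semidefinite matrices, supported on $\{1,2,3\}$ and $\{1,2,4\}$. Apart from zero rows and columns, the fiber over $e_1e_1^T$ is
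$$0\preceq U\preceq\begin{pmatrix}1&0\\0&0\end{pmatrix},$$
which is badly behaved.

One might hope to repair these representations by adding a few variables and valid inequalities. The next two theorems show that no repair with small blocks exists.

**Theorem 2.** *Let $n\ge3$. The least block size of a safe representation of the cone $\{(X,t)\mid t\ge f(X)\}$ is*

1. *$\binom nk$, if $f=f_k$ on $\mathcal S^n$ and $1\le k<n$;*
2. *$2^{n-1}$, if $f$ is the nuclear norm on $\mathbb R^{n\times n}$.*

*Moreover, in any representation with smaller block size, the fiber over $(X,f(X))$ is badly behaved for almost every $X$.* □

For a graph $G$, let $\mathcal S(G)$ be the space of symmetric matrices supported on the diagonal and the edges. Let $K_G$ be the cone of positive semidefinite matrices in $\mathcal S(G)$. We count bridges and isolated vertices among the biconnected components.

**Theorem 3.** *The least block size of a safe representation of $K_G$ is the largest number of vertices in a biconnected component of $G$.* □

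Without safety, block size $2n$ suffices for the nuclear norm [9], and the treewidth plus one suffices for $K_G$ [1]. So for pentadiagonal matrices of order $n\ge3$, safety raises the block size from three to $n$.

For some cones no block size is enough. For $X\in\mathcal S^{n+1}$ define the trust region value
$$f_{\rm tr}(X)=\max\{w^TXw\mid w=(v;1),\ v\in\mathbb R^n,\ \|v\|_2=1\}.$$

**Theorem 4.**

1. *Let $n\ge3$. In every representation of the epigraph of $f_{\rm tr}$, the fiber over $(X,f_{\rm tr}(X))$ is badly behaved for almost every $X$. Hence the cone of quadratic polynomials nonnegative on the unit sphere of $\mathbb R^n$ has no safe representation.*
2. *Let $m\ge3$ and $1<p<\infty$. The cone $\{s\in\mathbb R^m\mid s_1\ge\|(s_2,\dots,s_m)\|_p\}$ has a safe representation if and only if $p=2$. In that case block size two suffices.* □

**Literature review** Badly behaved semidefinite systems are characterized in [14, 15] and studied algebraically in [11]. We know of no earlier work on which representations preserve good behavior.

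The closest size bounds concern representations *without* auxiliary variables, where the degree of the boundary is a well-known obstruction. Exponential size descriptions of this kind appear in Sanyal, Sottile and Sturmfels [17] and in Saunderson, Parrilo and Willsky [19]. They supply the upper bounds in Theorem 2. Our contribution is that, under a curvature condition, the degree obstruction persists with any number of auxiliary variables, provided the fibers are well-behaved.

Lower bounds for unrestricted representations are developed in [4, 8, 10, 18]. For the cones of Theorem 2, such bounds on block size can be at most linear in $n$. Raghunathan and Knyazev [16] showed that clique decomposition can cause degeneracy, which is a different defect of one particular representation. Natural and rewritten formulations are compared computationally in [7].

Lemma 2 belongs to the classical theory of varieties with degenerate Gauss maps; see Akivis and Goldberg [2] for results of this type. We prove the version we need.

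**Organization** Section 2 proves Theorem 1, and Section 3 proves the rigidity theorem. Section 4 derives Theorems 2 and 3, and Section 5 proves Theorem 4. Two technical lemmas are proved in the Appendix.

**Notation and preliminaries** We write $S\bullet T=\operatorname{tr}ST$, and $\operatorname{dir}(z,K)$ for the cone of feasible directions at $z$. A symmetric matrix $V$ is *nonnegative on* a subspace $N$ if $v^TVv\ge0$ for all $v\in N$. It *kills* $N$ if $VN=0$.

In a semidefinite system, the maximum slacks are the slacks of maximum rank, and every slack kills their common kernel. For a representation $L$, we write $\mathcal W$ for the span of the matrices multiplying the auxiliary variables.

By [14, Theorem 5], a well-behaved system with maximum slack $z$ satisfies
$$\mathcal R(A,b)\cap\operatorname{cl}\operatorname{dir}(z,K)\subseteq\operatorname{dir}(z,K),\tag{1.2}$$
and for semidefinite systems (1.2) is also sufficient. We use the following form of this result.

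**Lemma 1.** *Let $Z$ be a maximum slack of $\sum_i x_iA_i\preceq B$, and let $N=\ker Z$. The system is well-behaved if and only if every linear combination of the $A_i$ that is nonnegative on $N$ kills $N$.*

**Proof** By [14, Lemma 3], $\operatorname{cl}\operatorname{dir}(Z,\mathcal S_+)$ consists of the matrices nonnegative on $N$. Adding a multiple of $Z$ affects neither direction cone, so in (1.2) it suffices to test combinations $V$ of the $A_i$. If such a $V$ is a feasible direction, then $Z+\epsilon V$ is a slack, so $V$ kills $N$. Conversely, any matrix that kills $N$ is a feasible direction. □

We also use two elementary facts. First, substituting an affine expression for $s$ gives a representation of a preimage of $K$. It has the same block size, and its fibers are among the original fibers. Second, the set of points with a well-behaved fiber is semialgebraic, by Lemma 1 and the Tarski–Seidenberg theorem. For this and other standard semialgebraic facts we refer to [6].

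## 2 Characterizing when the rewritten system is well-behaved

**Proof of Theorem 1** Write $L(s,u)=C+Ms+\sum_j u_jW_j$. Let $Z$ be a maximum slack of the fiber over $z$, and let $N=\ker Z$.

We first show that $Z$ is a maximum slack of $\hat P$. Let $Z'$ be any slack of $\hat P$, lying over the slack $z'$ of $P$. Since $z$ is a relative interior point, $z=\epsilon z'+(1-\epsilon)z''$ for some slack $z''$ and some $0<\epsilon<1$. Take a slack $Z''$ over $z''$. Then $\epsilon Z'+(1-\epsilon)Z''$ lies over $z$, so it kills $N$. Hence $Z'$ kills $N$.

Suppose $\hat P$ is well-behaved. The condition of Lemma 1 passes from $M\mathcal R(A)+\mathcal W$ to its subspace $\mathcal W$, so the fiber is well-behaved.

Now let $c$ have finite value $\gamma$ over $P$. The objective $(c,0)$ has the same value over $\hat P$. So there is $Y\succeq0$ orthogonal to $\mathcal W$ such that $y=M^*Y$ satisfies
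$$A^*y=c,\qquad C\bullet Y+\langle b,y\rangle=\gamma.$$
We have $C\bullet Y+\langle s,y\rangle\ge0$ for all $s\in K$, so $y\in K^*$ and $C\bullet Y\ge0$. Thus $\langle b,y\rangle\le\gamma$, with equality by weak duality. So $P$ is well-behaved.

Conversely, suppose $P$ and the fiber are well-behaved, and $Z^\circ=L(s^\circ,u^\circ)\succ0$. Let $V=Mv+W$ be nonnegative on $N$, where $v\in\mathcal R(A)$ and $W\in\mathcal W$. For $\delta>0$ the matrix $V+\delta(Z^\circ-Z)$ is positive definite on $N$, so it is a feasible direction at $Z$. Hence $v+\delta(s^\circ-z)\in\operatorname{dir}(z,K)$. Letting $\delta\to0$ and using (1.2), we get $v\in\operatorname{dir}(z,K)$.

So $\hat P$ has a slack $Z'$ over $z+\epsilon v$ for some $\epsilon>0$, and $Z'$ kills $N$. The matrix $V-(Z'-Z)/\epsilon$ belongs to $\mathcal W$ and is nonnegative on $N$. It therefore kills $N$, and so does $V$. By Lemma 1, $\hat P$ is well-behaved.

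The last statement follows because every $z\in K$ is the maximum slack of the well-behaved system $0\cdot x\le_K z$. □

**Remark 1.** Suppose the representation is strictly feasible and $P$ is well-behaved. By Slater's theorem every $y\in K^*$ equals $M^*Y$ for some $Y\succeq0$ orthogonal to $C$ and $\mathcal W$. So a bad objective of $\hat P$ must involve the auxiliary variables.

A bad fiber also has an effect that involves no objective. If $V$ violates Lemma 1, then $Z+\epsilon V$ has smallest eigenvalue at least $-O(\epsilon^2)$, by a Schur complement estimate. Yet its distance from the set of slacks is of order $\epsilon$. Thus $\hat P$ has no Lipschitz error bound.

## 3 Representations with well-behaved fibers are rigid

Let $f$ be a smooth convex function on an open ball $U$, with a Hessian of constant rank $r$. We call the level sets of $\nabla f$ in $U$ the *leaves*.

**Definition 3.** The function $f$ is *decomposable* at $x$ if the range of $\nabla^2f(x)$ is a direct sum of nonzero subspaces $F_1,F_2$ such that
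$$\nabla^2f(x')[F_1,F_2]=0$$
for all $x'$ near $x$ on the leaf of $x$. Otherwise $f$ is *indecomposable* at $x$.

**Theorem 5.** *Let $f$ be as above, with $r\ge2$, and indecomposable at every point of $U$. Let $L$ be an affine map into block diagonal symmetric matrices. Suppose that for all $x\in U$,*
$$f(x)=\min\{t\mid L(x,t,u)\succeq0\text{ for some }u\},$$
*and the fiber over $(x,f(x))$ is well-behaved.*

*Then there is a symmetric matrix $R(x,t)$, affine in $(x,t)$ and of order at most the block size of $L$, such that*

1. *$R(x,f(x))$ is singular for all $x$ in some ball contained in $U$;*
2. *$R(x_0,t_0)\succ0$ for some $x_0\in U$ and $t_0>f(x_0)$.*

*In particular, a nonzero polynomial of degree at most the block size vanishes on an open piece of the graph of $f$.* □

**Remark 2.** Indecomposability cannot be dropped. Consider $f(x)=\sum_{i=1}^n\|x_i\|_2$ with $x_i\in\mathbb R^2$, represented by
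$$\begin{pmatrix}u_i+x_{i1}&x_{i2}\\x_{i2}&u_i-x_{i1}\end{pmatrix}\succeq0\quad(i=1,\dots,n),\qquad u_n=t-\sum_{i<n}u_i.$$
Over the graph every block is singular, and $\mathcal W$ consists of the matrices $\bigoplus_i\tau_iI$ with $\sum_i\tau_i=0$. So the representation is safe, with block size two. Yet a polynomial vanishing on an open piece of the graph has the $2^n$ roots $t=\sum_i\pm\|x_i\|_2$.

The proof needs one lemma, proved in the Appendix.

**Lemma 2.**

1. *Every leaf is convex and relatively open, and $f$ is affine on it. Its direction space is the kernel of the Hessian at each of its points.*
2. *Suppose $r\ge2$ and $f$ is indecomposable throughout $U$. If $\varphi$ is smooth on $U$ and $\nabla\varphi$ is constant on each leaf, then $\varphi-\mu f$ is affine for some constant $\mu$.* □

**Proof of Theorem 5** Choose a maximum slack
$$Z(x)=L(x,f(x),u(x))$$
in each fiber, with $u$ semialgebraic. Let $N(x)=\ker Z(x)$, let $\Pi(x)$ be the orthogonal projector onto $N(x)$, and put
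$$\mathcal W(x)=\{W\in\mathcal W\mid W\Pi(x)=0\}.$$
After shrinking $U$, we may assume that $u$ is smooth, every block of $Z(x)$ has constant rank, and $\mathcal W(x)$ has constant dimension. Then $N(x)$ and $\mathcal W(x)$ vary smoothly.

We use two observations. By Lemma 1,
$$W\in\mathcal W,\quad\Pi(x)W\Pi(x)=0\quad\Longrightarrow\quad W\in\mathcal W(x).\tag{3.1}$$
Also, if a smooth symmetric matrix function $S$ satisfies $S\Pi=0$, then each directional derivative satisfies
$$\Pi\,(\partial_hS)\,\Pi=0.\tag{3.2}$$
To see this, differentiate $S\Pi=0$, multiply by $\Pi$ on the left, and use $\Pi S=0$.

*Step 1: $N(x)$ is constant on leaves.* Let $x$ and $x'$ lie on one leaf. By Lemma 2, $x$ is a strict convex combination of $x'$ and another point $x''$ of the leaf. The same combination of $Z(x')$ and $Z(x'')$ is a slack over $(x,f(x))$, so it kills $N(x)$. Hence $N(x)\subseteq N(x')$, and equality follows by symmetry.

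*Step 2: $\mathcal W(x)$ is constant on $U$.* Take a local smooth basis of $\mathcal W(x)$. Its derivatives lie in $\mathcal W$, so by (3.2) and (3.1) they lie in $\mathcal W(x)$. Every derivative of the exterior product of the basis is therefore a multiple of that product. Hence the subspace does not move.

We denote this subspace by $\mathcal W_0$. Its elements kill
$$H=\operatorname{lin}\bigcup_{x\in U}N(x).$$

*Step 3: on $H$, the slack is affine in $(x,f(x))$.* Let $x,x'$ lie on one leaf, and put
$$\Delta=\partial_hZ(x)-\partial_hZ(x').$$
Since $\nabla f(x)=\nabla f(x')$, only the auxiliary variables contribute to $\Delta$. Thus $\Delta\in\mathcal W$. Step 1 and (3.2) give $\Pi(x)\Delta\Pi(x)=0$. By (3.1), $\Delta\in\mathcal W_0$, so $\Delta$ kills $H$.

It follows that for $a,b\in H$, the gradient of $a^TZ(x)b$ is constant on leaves. By Lemma 2, this function is affine in $(x,f(x))$. So the restriction of the quadratic form $Z(x)$ to $H$ equals $\tilde R(x,f(x))$ for an affine symmetric matrix function $\tilde R$.

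*Step 4: $N(x)$ is not constant on $U$.* Suppose it equals a fixed $N$. Since $r>0$, there are $x_1,x_2\in U$, with midpoint $x$, such that
$$\tau=\tfrac12\big(f(x_1)+f(x_2)\big)-f(x)>0.$$
The matrix $\bar Z=\frac12(Z(x_1)+Z(x_2))$ kills $N$. So $Z(x)+\epsilon(Z(x)-\bar Z)\succeq0$ for small $\epsilon>0$. This matrix is a value of $L$ over $(x,f(x)-\epsilon\tau)$, contradicting the minimality of $f(x)$.

*Step 5: choosing one block.* The space $N(x)$ is the direct sum of the kernels $N_j(x)$ of the blocks. By Step 4, some $N_j(x)$ is not constant. Let $G$ be the orthogonal complement of $\bigcap_xN_j(x)$ in $\operatorname{lin}\bigcup_xN_j(x)$, and let $R$ be the restriction of $\tilde R$ to $G$. The order of $R$ is at most that of block $j$.

The matrix $R(x,f(x))$ is positive semidefinite with kernel $N_j(x)\cap G$. This kernel is nonzero, because the spaces $N_j(x)$ have equal dimensions and do not all coincide. This proves (1).

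Finitely many of these kernels have zero intersection. At the average $(x_0,t_0)$ of the corresponding points of the graph, $R$ is positive definite. Convexity and (1) give $t_0>f(x_0)$, which proves (2). The required polynomial is $\det R$. □

## 4 Eigenvalue sums, the nuclear norm, and sparse matrices

In all our applications the Hessian has the same form, which gives a convenient test.

**Lemma 3.** *Suppose that, for $x'$ near $x$ in an affine subspace through $x$, the point $x'$ lies on the leaf of $x$ and*
$$\nabla^2f(x')[h,h]=2\langle\Gamma h,\,T(x')^{-1}\Gamma h\rangle.\tag{4.1}$$
*Here $\Gamma$ is a fixed linear map onto a Euclidean space $F$, and $T(x')$ is positive definite on $F$ and affine in $x'$. Let $\mathcal T$ be the span of the $T(x')$.*

*If $f$ is decomposable at $x$, then $F=S_1\oplus S_2$ with nonzero $S_1,S_2$ such that $\langle TS_1,S_2\rangle=0$ for all $T\in\mathcal T$. If moreover $\mathcal T$ contains the identity, then $S_1$ is invariant under $\mathcal T$.*

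**Proof** A decomposition gives $F=F_1\oplus F_2$ with $T(x')^{-1}F_1=F_2^\perp$ for $x'$ near $x$. Take $S_1=F_2^\perp$ and $S_2=F_1^\perp$. Since $T$ is affine, its values on any neighborhood span $\mathcal T$. If the identity belongs to $\mathcal T$, then $S_1=S_2^\perp$, which gives the invariance. □

We recall the standard second order expansion of $f_k$; see [12]. The function is smooth wherever $\lambda_k>\lambda_{k+1}$, and its gradient is the projector onto the top $k$ eigenvectors. Let $X=X_1\oplus X_2$, with $X_1\in\mathcal S^k$ and $\lambda_{\min}(X_1)>\lambda_{\max}(X_2)$. For a direction $C$ with off-diagonal block $C_{12}$,
$$\nabla^2f_k(X)[C,C]=2\langle C_{12},T^{-1}C_{12}\rangle,\qquad T\Theta=X_1\Theta-\Theta X_2.\tag{4.2}$$

**Proof of Theorem 2** *Upper bounds.* The $k$th additive compound $X^{[k]}$ is symmetric, linear in $X$, and of order $\binom nk$. Its eigenvalues are the sums of $k$ eigenvalues of $X$. So $t\ge f_k(X)$ is equivalent to $tI-X^{[k]}\succeq0$; compare [17].

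By [19], there are linear maps $\Lambda_1,\Lambda_2$ into $\mathcal S^{2^{n-1}}$ such that $\|X\|_*\le1$ if and only if $\Lambda_i(X)\preceq I$ for $i=1,2$. Homogenizing gives a representation of the epigraph.

Both representations are strictly feasible and have no auxiliary variables. They are safe by Theorem 1.

For the lower bounds, suppose the fiber over $(X,f(X))$ is well-behaved for a set of $X$ of positive measure. This set is semialgebraic, so it contains a ball.

*Lower bound in (1).* We may assume $\lambda_k>\lambda_{k+1}$ on the ball. At any of its points, a rotation puts us in the situation of (4.2). Nearby block diagonal matrices lie on the same leaf, and the Hessian has rank $k(n-k)\ge2$.

The space $\mathcal T$ consists of all maps $\Theta\mapsto X_1\Theta-\Theta X_2$ with symmetric $X_1,X_2$, so it contains the identity. For generic diagonal $X_1,X_2$, the matrices $e_ie_j^T$ are eigenvectors with distinct eigenvalues. An invariant subspace is therefore spanned by some of them. Other members of $\mathcal T$ send $e_ie_j^T$ to any $e_{i'}e_j^T$ or $e_ie_{j'}^T$, so there is no proper nonzero invariant subspace. By Lemma 3, $f_k$ is indecomposable.

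Let $p$ be the polynomial given by Theorem 5. The analytic function
$$p\big(Q\operatorname{Diag}(\lambda)Q^T,\ \lambda_1+\dots+\lambda_k\big)$$
vanishes on an open subset of the connected manifold $SO(n)\times\mathbb R^n$, hence everywhere on it. So every sum of $k$ eigenvalues of $X$ is a root of $p(X,\cdot)$. For generic $X$ these sums are distinct and $p(X,\cdot)\not\equiv0$. Thus $\deg p\ge\binom nk$.

*Lower bound in (2).* We may assume that $X$ is invertible on the ball. By orthogonal invariance, it suffices to check indecomposability at a symmetric $X=S\succ0$. All such matrices have gradient $I$. We have
$$\|X\|_*=f_n\begin{pmatrix}0&X\\X^T&0\end{pmatrix},$$
and at $X=S$ a fixed rotation turns this block matrix into $S\oplus(-S)$. So (4.2) gives (4.1), where $F$ is the space of skew-symmetric matrices and
$$\Gamma C=\tfrac12(C-C^T),\qquad T\Theta=S\Theta+\Theta S.$$
The rank is $\binom n2\ge2$, and $\mathcal T$ contains the identity.

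For generic diagonal $S$, the matrices $e_i\wedge e_j=e_ie_j^T-e_je_i^T$ with $i<j$ are eigenvectors with distinct eigenvalues. For $l\notin\{i,j\}$, the choice $S=e_je_l^T+e_le_j^T$ sends $e_i\wedge e_j$ to $e_i\wedge e_l$. As before, $f$ is indecomposable, and Theorem 5 gives a polynomial $p$.

The function $p(Q_1\operatorname{Diag}(\sigma)Q_2^T,\sum_i\sigma_i)$ vanishes on a whole connected component of $O(n)^2\times\mathbb R^n$. Change the signs of an even number of the $\sigma_i$ and of the corresponding columns of $Q_1$. This preserves both the component and the matrix $X=Q_1\operatorname{Diag}(\sigma)Q_2^T$. So for generic $X$, the polynomial $p(X,\cdot)$ has $2^{n-1}$ distinct roots. □

**Proof of Theorem 3** *Lower bound.* If $G$ has an edge, then $K_G$ is not polyhedral, so block size one is impossible. It remains to consider a biconnected component $B$ with $n\ge3$ vertices.

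Substitute $(tI-X)\oplus0$, with $X\in\mathcal S(B)$, into a safe representation of $K_G$. We obtain a representation of the epigraph of $f=\lambda_{\max}$ on $\mathcal S(B)$, with well-behaved fibers.

Take $X$ near the negative of the Laplacian of $B$. Its largest eigenvalue $\lambda$ is simple, and its unit eigenvector $v$ has no zero entry. By (4.2), formula (4.1) holds with $F=v^\perp$, with $\Gamma C$ the projection of $Cv$ onto $v^\perp$, and with $T=(\lambda I-X)|_{v^\perp}$. Diagonal matrices $C$ show that $\Gamma$ is onto, so the rank is $n-1\ge2$.

For an edge $e=ij$ of $B$, put $a_e=e_i/v_i-e_j/v_j$. These vectors span $v^\perp$. Adding small multiples of the $a_ea_e^T$ to $X$ does not leave the leaf, so we may take $\mathcal T$ to contain every $a_ea_e^T$.

Suppose there is a splitting as in Lemma 3. Then each $a_e$ lies in one of the complementary subspaces $S_1^\perp,S_2^\perp$ of $v^\perp$. The vectors along a cycle are minimally dependent, so they lie in the same subspace. Any two edges of $B$ lie on a common cycle. Hence all the $a_e$ lie in one proper subspace of $v^\perp$, a contradiction.

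Theorem 5 now gives a nonzero polynomial $p$ vanishing on an open piece of the graph of $f$. It suffices to show that $\det(tI-X)$ is irreducible over $\mathbb C$. The piece is then Zariski dense in its zero set, so $\deg p\ge n$.

Suppose the determinant on $\mathcal S(B)$ factors as $gh$, with $g,h$ homogeneous and nonconstant. Each diagonal variable occurs in exactly one factor. When the off-diagonal variables are set to zero, each factor becomes a nonzero multiple of the product of its diagonal variables. This partitions the vertices into two nonempty sets. Choose an edge $ij$ between them, and set all other diagonal variables to one and all other off-diagonal variables to zero. We obtain a nontrivial factorization of $x_{ii}x_{jj}-x_{ij}^2$, which is impossible.

*Upper bound.* For each biconnected component $B$, introduce a block $X_B\succeq0$ whose off-diagonal entries are those of $X$. Its diagonal entries are auxiliary variables, subject to
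$$\sum_{B\ni c}(X_B)_{cc}=X_{cc}\qquad\text{for every vertex }c.$$
We eliminate one variable with each equation.

Completing each component to a clique gives a chordal graph. By [1], a positive semidefinite matrix with a chordal pattern is a sum of positive semidefinite matrices supported on the maximal cliques. So we have a representation of $K_G$, and it is strictly feasible over $I$.

Let $(Z_B)$ be a maximum slack of a fiber, with kernels $N_B$. Call a vertex $c$ *active* in $B$ if some vector of $N_B$ has a nonzero entry at $c$. Suppose $c$ is active in $B'$ but not in another component $B$ containing it. Moving $\epsilon e_ce_c^T$ from $Z_B$ to $Z_{B'}$ would increase the rank. So activity depends only on the vertex.

Let $(W_B)\in\mathcal W$ be nonnegative on the kernels. Each $W_B$ is diagonal, and the entries at each vertex sum to zero. Suppose some entry at an active vertex $c_0$ is nonzero. Then some $W_{B_1}$ is negative at $c_0$. Nonnegativity on $N_{B_1}$ forces $W_{B_1}$ to be positive at another active vertex $c_1$. Then some $W_{B_2}$ with $B_2\ne B_1$ is negative at $c_1$, and so on.

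This produces an infinite walk without backtracking in the incidence graph of vertices and biconnected components. That graph is a finite forest, a contradiction. So each $W_B$ kills $N_B$, and the representation is safe by Lemma 1 and Theorem 1. □

## 5 Cones without a safe representation

The first part of Theorem 4 uses the positive definiteness in Theorem 5, in addition to the vanishing of $\det R$.

**Proof of Theorem 4, part (1)** Let $J=I_n\oplus(-1)$ and $E=e_{n+1}e_{n+1}^T$. Since $J$ is indefinite, a symmetric matrix $S$ is nonnegative on $\{w\mid w^TJw=0\}$ if and only if $S+uJ\succeq0$ for some real $u$; see [13]. Thus
$$t\ge f_{\rm tr}(X)\quad\Longleftrightarrow\quad tE-X+uJ\succeq0\ \text{ for some }u.\tag{5.1}$$

For $X$ in an open set of full measure, the maximizer $v$ on the sphere is unique and nondegenerate. Uniqueness follows from the almost everywhere differentiability of $f_{\rm tr}$, and nondegeneracy from Sard's theorem. On this set $f_{\rm tr}$ is smooth, with gradient $(v;1)(v;1)^T$.

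The implicit function theorem gives (4.1) with $F=v^\perp$. Here $2\Gamma C$ is the spherical gradient at $v$ of the quadratic defined by $C$, and $-2T$ is the spherical Hessian of the quadratic defined by $X$. Adding a small quadratic form in the coordinates orthogonal to $v$ preserves the maximizer. So $\mathcal T$ contains all symmetric operators on $v^\perp$. By Lemma 3, $f_{\rm tr}$ is indecomposable, and its Hessian has rank $n-1\ge2$.

If the claim fails for some representation, then Theorem 5 supplies $R$ and $(X_0,t_0)$. Consider the set of complex pairs
$$\mathcal V=\{(X,t)\mid (tE-X+uJ)\omega=0,\ \omega^TJ\omega=0\text{ for some }u\in\mathbb C,\ \omega\ne0\}.$$
It is the image of a vector bundle over an irreducible quadric, so its Zariski closure is irreducible. At a point of $\mathcal V$, the adjugate of $tE-X+uJ$ is a multiple of $\omega\omega^T$. Hence $\det(tE-X+uJ)$ has a double root in $u$, and the closure of $\mathcal V$ is a proper subvariety.

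By (5.1), $\mathcal V$ contains the graph of $f_{\rm tr}$. Comparing dimensions, any open piece of the graph is Zariski dense in $\mathcal V$. So $\det R$ vanishes on $\mathcal V$.

Let $S_0=t_0E-X_0$. Since $t_0>f_{\rm tr}(X_0)$, some $S_0+uJ$ is positive definite. So there is a real invertible $Q$ with $Q^TJQ=J$ and $Q^TS_0Q=\operatorname{Diag}(\alpha)$. Define $C$ by $Q^TCQ=e_1e_2^T+e_2e_1^T$, and put
$$\omega=Q(e_1+\mathrm ie_2),\qquad u=-\frac{\alpha_1+\alpha_2}2,\qquad\tau=\mathrm i\,\frac{\alpha_1-\alpha_2}2.$$
Then $\omega^TJ\omega=0$ and $(S_0+\tau C+uJ)\omega=0$. Therefore
$$\det R(X_0-\tau C,t_0)=0.$$
But $R(X_0,t_0)\succ0$, so all roots of this polynomial in $\tau$ are real and nonzero. This is a contradiction.

The statement about nonnegative quadratics follows by substituting $tE-X$ into a representation of that cone. □

For $p$-cones the obstruction sits at a single point. It comes from the next lemma, proved in the Appendix.

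**Lemma 4.** *Let $f:\mathbb R\to\mathbb R$ be convex, with $f(0)=0$, $f(x)>0$ for $x\ne0$, and $f(x)=o(|x|)$ as $x\to0$. Suppose its epigraph has a representation whose fiber over $(0,0)$ is well-behaved. Then $c_1x^2\le f(x)\le c_2x^2$ near $0$, for some $c_1,c_2>0$.* □

**Proof of Theorem 4, part (2)** Substituting $s=(1+t,1,x,0,\dots,0)$ into a representation of the $p$-cone gives a representation of the epigraph of
$$f(x)=(1+|x|^p)^{1/p}-1\sim|x|^p/p.$$
If $p\ne2$, then by Lemma 4 the fiber over $(1,1,0,\dots,0)$ is badly behaved.

If $p=2$, write $\bar s=(s_2,\dots,s_m)$. The cone is given by
$$\begin{pmatrix}s_1&\bar s^T\\\bar s&s_1I\end{pmatrix}\succeq0,$$
and the sparsity graph of this matrix is a star. Substitute the matrix into the representation constructed for Theorem 3. The result is strictly feasible, has block size two, and has well-behaved fibers. It is safe by Theorem 1. □

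## A Appendix

**Proof of Lemma 2** The leaf on which $\nabla f=y$ is the set of minimizers of $f-\langle y,\cdot\rangle$ on $U$. So it is convex, and $f$ is affine on it. By the constant rank theorem it is also a submanifold, with tangent space $\ker\nabla^2f$. A convex submanifold is relatively open, and (1) follows.

For (2), fix $x\in U$. Near $x$, the map $\nabla f$ is a submersion onto an $r$-dimensional manifold. Its tangent space at $\nabla f(x)$ is $F=\mathcal R(\nabla^2f(x))$. Locally $\nabla\varphi=g\circ\nabla f$ with $g$ smooth. Let $D$ be the derivative of $g$ at $\nabla f(x)$. Then
$$\nabla^2\varphi(x')=D\,\nabla^2f(x')$$
for all nearby $x'$ on the leaf of $x$.

The left side is symmetric and kills $F^\perp$, so $D$ maps $F$ into $F$. Symmetry also shows that $D^T$ is self-adjoint for each of the inner products $\nabla^2f(x')$ on $F$. So $D^T$ is diagonalizable, and its eigenspaces are orthogonal in all these inner products. By indecomposability, $D$ is a scalar.

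Thus $\nabla^2\varphi=\mu\nabla^2f$ on $U$ for some function $\mu$, which is smooth, as taking traces shows. Symmetry of the third derivatives gives
$$(\partial_a\mu)\,\nabla^2f\,b=(\partial_b\mu)\,\nabla^2f\,a\qquad\text{for all }a,b.$$
If some $\partial_a\mu$ were nonzero at a point, the Hessian would have rank at most one there. So $\mu$ is constant, and $\varphi-\mu f$ is affine. □

**Proof of Lemma 4** *Reduction to strict feasibility.* Let $N_0$ be the common kernel of the positive semidefinite values of $L$. The affine space on which $L$ kills $N_0$ projects onto the whole $(x,t)$ plane. Parametrize it by $x,t$ and new auxiliary variables, and restrict the matrices to $N_0^\perp$. The new representation is strictly feasible. It has the same slacks, and its fiber over $(0,0)$ inherits the condition of Lemma 1.

Let $Z$ be a maximum slack of this fiber, and let $\Pi$ be the projector onto $N=\ker Z$. Since $(0,1)$ is interior to the epigraph, there is a slack $Z^\circ\succ0$ over it. Put $M=Z^\circ-Z$. The values of $L$ over $(x,t)$ are
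$$Z+xV+tM+\mathcal W,$$
where $V$ is determined modulo $\mathcal W$.

By Lemma 1 and compactness of the unit sphere in the space $\mathcal W\Pi$, there is a constant $\kappa$ with
$$\|W\Pi\|\le\kappa\operatorname{dist}(\Pi W\Pi,\mathcal S_+)\qquad(W\in\mathcal W).\tag{A.1}$$

*Normalizing $V$.* Choose slacks
$$X(x)=Z+xV+f(x)M+W(x)\succeq0,\qquad W(x)\in\mathcal W.$$
By (A.1), $W(x)\Pi=O(|x|)$. Divide by $|x|$ and take subsequential limits as $x\to0$ from each side. We obtain $W^\pm\in\mathcal W$ with $\Pi(\pm V+W^\pm)\Pi\succeq0$. By Lemma 1 the sum of these two matrices is zero, so both are zero.

Replacing $V$ by $V+W^+$, and adjusting $W(x)$ accordingly, we may assume $\Pi V\Pi=0$. Now (A.1) gives
$$W(x)\Pi=O(f(x)).\tag{A.2}$$

*Upper bound.* The matrix $M$ is positive definite on $N$. A Schur complement estimate shows that $Z+xV+c_2x^2M\succeq0$ for a large constant $c_2$ and all small $x$. Thus $f(x)\le c_2x^2$.

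*Lower bound.* Let $\mathcal W_0=\{W\in\mathcal W\mid W\Pi=0\}$. Let $Y$ have maximum rank among the positive semidefinite matrices orthogonal to $\mathcal W_0$. Its range $H$ contains the range of every such matrix, and in particular contains $N$.

We claim that $YV\Pi\ne0$. Otherwise $Z+xV$ is nonnegative on $H$ for some small $x\ne0$. For $0<\delta<1$, the matrix
$$(1-\delta)(Z+xV)+\delta Z^\circ$$
then has positive inner product with every nonzero positive semidefinite matrix orthogonal to $\mathcal W_0$. By separation, adding a suitable element of $\mathcal W_0$ makes it positive definite. So $f((1-\delta)x)\le\delta$. Letting $\delta\to0$ contradicts $f(x)>0$, and the claim follows.

Choose $v\in N$ with $YVv\ne0$. By (A.2), $W(x)$ lies within $O(f(x))$ of $\mathcal W_0$. Writing $X=X(x)$, we therefore have
$$Y\bullet X=O(1),\qquad v^TXv=O(f(x)),\qquad Xv=xVv+o(|x|).$$
Since $X,Y\succeq0$, the Cauchy–Schwarz inequality gives
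$$(Xv)^TY(Xv)\le(Y\bullet X)\,(v^TXv).$$
For small $x$, the left side is at least a positive constant times $x^2$, and the right side is $O(f(x))$. Hence $f(x)\ge c_1x^2$. □
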